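# Online Control of Queueing Networks with Time-varying Rates and Costs: Tight Dynamic Regret with Unbounded Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Markov decision processes whose state is the vector of queue lengths in a network with infinite buffers. Transition probabilities and costs change arbitrarily, with total variation at most $V$ over $T$ steps. The benchmark is the optimal policy that knows all changes in advance. We assume that the parameters of each step make the network stabilizable with a fixed margin.

For $1\le V\le T$, the minimax dynamic regret is $\Theta(V)$ if the current parameters are known and $\Theta(V^2)$ if they are revealed one step late. It is $\tilde\Theta(V^{1/3}T^{2/3}+V^2)$ if the transition probabilities are never revealed but $V$ and $T$ are known. The first two upper bounds need a structural condition, which covers networks with outside arrivals at every queue and classical multiclass networks with the mean-delay objective. The algorithms call an exact planner for the stationary problem, and the constants depend on the network size and the margin. The lower bounds use two queues.

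We also show that always playing the optimal stationary policy for the current parameters can fail badly. The $c\mu$ rule has regret $\Omega(T^2)$ on a sequence with $V=O(\log T)$.

## 1. Introduction

Data centers, communication networks and production lines are controlled queueing networks whose workloads, service rates and prices change over time. Motivated by data centers, Li, Zhong, Qu and Li (2019) studied online Markov decision processes (MDPs) with changing transitions and rewards. They proved that the optimal dynamic regret is proportional to the total variation of the environment. Their theorem requires finitely many states and ergodicity under every policy. Queueing networks have infinitely many states and unbounded costs, and many of their policies are unstable. Later work leaves this case open in two respects.

First, the general theory of dynamic regret concerns finite models. This includes the bandit-feedback bounds of Ortner et al. (2019), Cheung et al. (2020) and Wei and Luo (2021), and the look-ahead bounds of Zhang et al. (2025). Their constants involve the number of states or the diameter, and these grow with the buffer size.

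Second, results for unbounded queues use a fixed environment or a different objective. For fixed parameters, Liu et al. (2020) approach the optimal average cost by using a stabilizing policy outside a finite set. Adler and Subramanian (2023) obtain $\tilde O(\sqrt T)$ Bayesian regret, assuming that the optimal policy of each model stabilizes every other model. For changing parameters, Yang et al. (2022) bound queue lengths, and Liang and Modiano (2018) compare the terminal backlog with that of an oracle. Such guarantees allow the cumulative cost to exceed the optimum by order $T$.

This paper determines the order of the dynamic regret for cumulative cost. We assume throughout that each environment, taken alone, is stabilizable with a fixed margin (Assumption 1). For $1\le V\le T$ the results are as follows.

| Feedback | Minimax dynamic regret | The upper bound also needs |
|---|---|---|
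| Current environment known | $\Theta(V)$ | structural Assumption 2 |
| Environment revealed one step late | $\Theta(V^2)$ | structural Assumption 2 |
| Transition probabilities never revealed | $\tilde\Theta(V^{1/3}T^{2/3}+V^2)$ | $V$ and $T$ known |

The second row is the protocol of Li et al. Their linear rate therefore fails for unbounded queues, although we recover it when each single change is small. To our knowledge, these are the first tight bounds against the clairvoyant optimum for time-varying networks with unbounded queues.

The obvious algorithm plays the optimal stationary policy of the current environment. This is the control version of the pointwise stationary approximation (Green & Kolesar, 1991; Yoon & Lewis, 2004). We show that its regret can be exponential in $V$. Our algorithm, Guarded Replanning (GR), adopts a new plan only when the queues are short. If the model changes too much while they are long, it drains them with backpressure. GR uses an exact stationary planner, so our results concern regret and not running time.

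### 1.1. Notations

For $x\in\mathbb Z_+^d$, let $|x|=\sum_i x_i$. The unit vectors are $e_1,\dots,e_d$, and $e_0=0$. For parameters, $\|\cdot\|$ is the largest absolute coordinate. The letter $C$ denotes positive constants that may change between occurrences. They depend only on the number of queues $d$, the number of actions and the margin $\epsilon$. The notation $\tilde O(\cdot)$ hides such constants and powers of $\log(2T)$.

## 2. Problem Formulation

There are $d$ queues and a finite action set $A$. The index $0$ denotes the outside. An *environment* $\theta=(p,c,k)$ has three parts:

- move probabilities $p_{ij}(a)\ge0$ for distinct $i,j\in\{0,\dots,d\}$, with sum at most $1$ for each $a\in A$;
- holding costs $c\in[0,1]^d$;
- operating costs $k\in[0,1]^A$.

A *control* $u=(a,I)$ consists of an action and a set $I\subseteq\{1,\dots,d\}$ of open queues. It is admissible at $x$, written $u\in U(x)$, if all open queues are nonempty. The moves $(i,j)$ with $i\in I\cup\{0\}$ are *active*. Each active move takes $x$ to $x-e_i+e_j$ with probability $p_{ij}(a)$, and otherwise the state stays at $x$. We write $P_\theta^u$ for this kernel and $\ell_\theta(x,u)=c\cdot x+k(a)$ for the cost.

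This is the uniformized form of a network with Poisson arrivals and exponential services, in which idling is allowed. It covers scheduling, routing and speed scaling.

An oblivious adversary fixes $\theta_1,\dots,\theta_T$, and $x_1=0$. At step $t$ the controller observes $x_t$, selects $u_t\in U(x_t)$ and pays $\ell_{\theta_t}(x_t,u_t)$. The state then moves according to $P^{u_t}_{\theta_t}$. We consider three kinds of feedback.

- *Current:* $\theta_t$ is revealed before $u_t$ is chosen.
- *Delayed:* $\theta_t$ is revealed after $u_t$ is chosen. An initial $\theta_0$ is given, and the assumptions below include it.
- *Bandit:* $c_t$ and $k_t$ are revealed before $u_t$ is chosen, and $p_t$ is never revealed.

**Definition 1 (Dynamic regret).** Let $J_T(\mathcal A)$ be the expected total cost of algorithm $\mathcal A$. Let $J_T^*$ be the least expected total cost of a policy that knows $\theta_1,\dots,\theta_T$. The dynamic regret and the variation are
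$$\mathcal D_T(\mathcal A)=J_T(\mathcal A)-J_T^*,\qquad V_T=\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|.$$

Let $m_\theta(u)=\sum_{(i,j)\text{ active}}p_{ij}(a)(e_j-e_i)$ be the mean increment. Let $\Theta_\epsilon$ be the set of environments for which $c\in[\epsilon,1]^d$ and some convex combination of the vectors $m_\theta(u)$ has every coordinate at most $-\epsilon$. This is the usual capacity condition with margin $\epsilon$.

**Assumption 1.** Every $\theta_t$ belongs to $\Theta_\epsilon$, for a known $\epsilon>0$.

**Assumption 2.** One of the following conditions holds for all $t$.

(a) *Arrivals at every queue.* We have $p_{0j}(a)\ge\epsilon$ for all $j\ge1$ and all $a$.

(b) *Multiclass network.* We have $k=0$, and $p_{0j}(a)$ does not depend on $a$. For $i\ge1$, $p_{ij}(a)=\mu_i(a)\rho_{ij}$, where $(\rho_{ij})_{j\ne i}$ is a probability vector and $\mu_i(a)\in\{0\}\cup[\epsilon,1]$. Finally, $c_j\le c_i$ whenever $\rho_{ij}>0$, where the outside has holding cost $0$.

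Condition (a) allows controlled routing and operating costs. Condition (b) includes tandem networks and reentrant lines when the cost is the total number of jobs. We do not assume that a policy designed for one environment is stable in another.

## 3. Algorithm Development

### 3.1. Average-cost MDP and Backpressure

For $\theta\in\Theta_\epsilon$, the vanishing-discount method (Sennott, 1999) gives the optimal average cost $g(\theta)$ and a bias $h_\theta\ge0$ satisfying
$$g(\theta)+h_\theta(x)=\min_{u\in U(x)}\{\ell_\theta(x,u)+P_\theta^uh_\theta(x)\},\qquad h_\theta(0)=0.\tag{1}$$
Appendix F gives the construction. Let $\pi_\theta(x)$ be any minimizer in (1).

The *backpressure* control $\mathrm{BP}_\theta(x)$ minimizes $x\cdot m_\theta(u)$ over $U(x)$ (Tassiulas & Ephremides, 1992). It is generally suboptimal. Its advantage is that its Lyapunov function $\|x\|_2$ is the same in every environment.

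### 3.2. Our algorithm: Guarded Replanning

**Algorithm 1: Guarded Replanning (GR)**

**Inputs:** a radius $R$, a tolerance $\eta\ge0$, and a model $\hat\theta_t$ at each step.

**For** $t=1,\dots,T$:

1. If $|x_t|\le R$, set the anchor $\bar\theta\leftarrow\hat\theta_t$ and enter mode PLAN.
2. If $|x_t|>R$ and $\|\hat\theta_t-\bar\theta\|>\eta$, enter mode DRAIN.
3. In mode PLAN, use $\pi_{\bar\theta}(x_t)$. In mode DRAIN, use $\mathrm{BP}_{\hat\theta_t}(x_t)$.

The anchor and the mode persist until they are reset. With current feedback we take $\hat\theta_t=\theta_t$. With delayed feedback we take $\hat\theta_t=\theta_{t-1}$.

### 3.3. Models under Bandit Feedback

We choose models by optimism with rare updates (Jaksch et al., 2010), and we test for change on all intervals (Auer et al., 2019).

A coordinate $\omega=(a,i,j)$ is *active* at step $t$ if $u_t$ uses action $a$ and the move $(i,j)$ is active. The indicator of $x_{t+1}=x_t-e_i+e_j$ is then an observed Bernoulli variable with mean $p_t^\omega$. For a time interval $H$, let $n^\omega(H)$ be the number of these observations and $\bar y^\omega(H)$ their average. Intervals with $n^\omega(H)=0$ are ignored. Given $V\ge V_T$, put
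$$b=\sqrt{3\log(2|A|d(d+1)T)},\qquad W=\min\{T,\lceil(T/V)^{2/3}\rceil\},$$
with $W=T$ if $V=0$.

**Algorithm 2: Optimistic models**

Time is divided into *epochs* of at most $W$ steps, and epochs are divided into *phases*. Let $t_0$ be the start of the current epoch.

1. At the start $s$ of a phase, form the set of $\theta\in\Theta_{\epsilon/2}$ that have the costs of $\theta_{t_0}$ and satisfy
$$|p^\omega-\bar y^\omega(H)|\le 2b/\sqrt{n^\omega(H)}\quad\text{for all }\omega\text{ and all }H\subseteq[t_0,s).$$
If this set is empty, end the epoch early, set $t_0=s$, and form the set again.
2. Throughout the phase, use as the model a minimizer $\hat\theta$ of $g$ over this set.
3. End the phase once some $\omega$ and some interval $H$ inside it satisfy $|\hat p^\omega-\bar y^\omega(H)|>4b/\sqrt{n^\omega(H)}$. End both the phase and the epoch once the epoch has lasted $W$ steps.

A minimizer exists because the set is compact and $g$ is continuous (Lemma 3).

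## 4. Regret Analysis

### 4.1. Preliminaries: Some Definitions

Quadratic growth of the bias is familiar in network control (Meyn, 2008). We need a finer fact that holds uniformly over environments: the square root of the bias is Lipschitz and has negative drift. Write $f_\theta=\sqrt{1+h_\theta}$.

**Proposition 1.** *There are positive constants $R$, $\kappa$, $\gamma\le1/2$ and $L\ge1$, depending only on $d$ and $\epsilon$, such that the following hold for every $\theta\in\Theta_\epsilon$.*

*(a) $0\le g(\theta)\le C$ and $\gamma(1+|x|)\le f_\theta(x)\le C(1+|x|)$.*

*(b) $|f_\theta(x')-f_\theta(x)|\le L$ whenever $x'$ and $x$ differ by one move.*

*(c) Let $\phi(x)=\gamma\|x\|_2$. If $|x|>R$, then*
$$P_\theta^{\pi_\theta(x)}f_\theta(x)\le f_\theta(x)-2\kappa,\qquad P_\theta^{\mathrm{BP}_\theta(x)}\phi(x)\le\phi(x)-2\kappa.$$

GR uses this radius $R$. We also set $\delta=\kappa/(2d(d+1)L)$.

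### 4.2. Regret Upper Bounds of GR

The first theorem allows any fixed sequence of forecasts as models.

**Theorem 1.** *Suppose that the environments $(\theta_t)$ and the deterministic models $(\hat\theta_t)$ each satisfy Assumptions 1 and 2. Let*
$$E_T=\sum_{t=1}^T\|\hat\theta_t-\theta_t\|,\qquad N_T=\#\{t:\|\hat p_t-p_t\|>\delta\}.$$
*Then GR with tolerance $\delta$ satisfies*
$$\mathcal D_T(\mathrm{GR})\le C(1+V_T+E_T+N_T^2).$$
*In particular:*

- *with current feedback, $\mathcal D_T\le C(1+V_T)$;*
- *with delayed feedback, $\mathcal D_T\le C(1+V_T^2)$;*
- *with delayed feedback and $\|p_{t+1}-p_t\|\le\delta$ for all $t\ge1$, $\mathcal D_T\le C(1+V_T)$.*

**Theorem 2.** *Suppose that Assumption 1 holds, and that $T$ and a bound $V\ge V_T$ are known. Under bandit feedback, run GR with the models of Algorithm 2, tolerance $0$, and the radius for $\Theta_{\epsilon/2}$. Then*
$$\mathcal D_T(\mathrm{GR})=\tilde O\big(\sqrt T+V^{1/3}T^{2/3}+V^2\big).$$

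**Dependence on the horizon.** Theorem 1 has no factor depending on $T$, even a logarithmic one, and its algorithm knows neither $T$ nor $V_T$. In a static environment its regret is bounded.

**The quadratic term.** A run of $N$ wrong decisions can leave order $N$ extra jobs in the network, and each waits for order $N$ steps. This effect is absent when the state space is fixed and finite.

**Constants and computation.** The constants produced by the proofs are very large, and we make no claim about heavy traffic. GR needs the exact policy $\pi_\theta$. Algorithm 2 also needs to minimize $g$ over a confidence set.

### 4.3. Fundamental Regret Lower Bounds

**Theorem 3.** *Let $d=|A|=2$, $\epsilon=1/256$, $T\ge3$ and $0<V\le T$. For every online algorithm, possibly randomized, there is a sequence satisfying Assumptions 1 and 2 and $V_T\le V$ on which the dynamic regret is*

- *$\Omega(V)$ under current feedback;*
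- *$\Omega(V+V^2)$ under delayed feedback;*
- *$\Omega(\sqrt T+V^{1/3}T^{2/3}+V^2)$ under bandit feedback.*

*The implied constants are absolute.*

In this class, current feedback permits sublinear regret exactly when $V=o(T)$. A delay of one step changes the condition to $V=o(\sqrt T)$.

## 5. An Example: the $c\mu$ Rule

One server attends two queues. Action $a$ serves queue $a$, served jobs leave, and $k=0$. At each step one queue is *slow* and the other is *fast*.

| | Arrival probability | Service probability $\mu$ | Holding cost $c$ |
|---|---|---|---|
| Slow | $1/256$ | $1/32$ | $1$ |
| Fast | $1/4$ | $1/2$ | $1/32$ |

Serving the slow queue a quarter of the time verifies Assumption 1 with $\epsilon=1/256$. Assumption 2 also holds. The $c\mu$ rule serves the nonempty queue with the larger product $c\mu$, so it gives priority to the slow queue. It is the classical optimal policy for each fixed environment (see Buyukkoc et al., 1985).

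**Theorem 4.** *For all large $T$, there is a sequence of these two environments with $V_T\le\log_2T$ on which the $c\mu$ rule, given the current parameters, has dynamic regret $\Omega(T^2)$. On the same sequence, GR with current feedback has regret $O(\log T)$.*

Each exchange of roles doubles the backlog. The growing cycles resemble those of Kumar and Seidman (1990), but here there is only one server and each policy used is optimal for its environment.

## 6. Conclusion

Under a capacity margin and Assumption 2, dynamic regret linear in the variation is achievable with unbounded queues when the current environment is known. Replanning at every step does not achieve it. Delayed or bandit feedback adds an unavoidable quadratic term. The dependence on the margin, efficient approximate planning, server setup times, and bandit feedback with unknown $V$ remain open.

## References

Adler, S. and Subramanian, V. Bayesian learning of optimal policies in Markov decision processes with countably infinite state space. arXiv:2306.02574, 2023.

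Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

Besbes, O., Gur, Y., and Zeevi, A. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

Buyukkoc, C., Varaiya, P., and Walrand, J. The $c\mu$ rule revisited. *Advances in Applied Probability*, 17, 1985.

Cheung, W. C., Simchi-Levi, D., and Zhu, R. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. *ICML*, 2020.

Green, L. and Kolesar, P. The pointwise stationary approximation for queues with nonstationary arrivals. *Management Science*, 37, 1991.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

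Kumar, P. R. and Seidman, T. I. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control*, 35, 1990.

Li, Y., Zhong, A., Qu, G., and Li, N. Online Markov decision processes with time-varying transition probabilities and rewards. *ICML Workshop on Real-world Sequential Decision Making*, 2019.

Liang, Q. and Modiano, E. Minimizing queue length regret under adversarial network models. *SIGMETRICS*, 2018.

Liu, B., Xie, Q., and Modiano, E. RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401, 2020.

Meyn, S. *Control Techniques for Complex Networks*. Cambridge University Press, 2008.

Ortner, R., Gajane, P., and Auer, P. Variational regret bounds for reinforcement learning. *UAI*, 2019.

Sennott, L. I. *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley, 1999.

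Tassiulas, L. and Ephremides, A. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37, 1992.

Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

Yang, Z., Srikant, R., and Ying, L. Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB. arXiv:2209.01126, 2022.

Yoon, S. and Lewis, M. E. Optimal pricing and admission control in a queueing system with periodically varying parameters. *Queueing Systems*, 47, 2004.

Zhang, Z., Nakahira, Y., and Qu, G. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *TMLR*, 2025.

# Appendices

## A. An additional result on temporary overload

The true environment may leave the capacity region through surges of arrivals.

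**Corollary 1.** *Let $(\hat\theta_t)$ satisfy Assumptions 1 and 2 and have variation $\hat V$. Suppose $\theta_t=\hat\theta_t$, except that on $N$ steps the arrival probabilities $p_{0j}(a)$ are raised. Then GR with models $\hat\theta_t$ and tolerance $\delta$ has regret at most $C(1+\hat V+N^2)$.*

The proof is at the end of Appendix C.

## B. Preliminaries: value functions and perturbation results

Proposition 1 shows that one move changes $h_\theta$ by at most $C(1+|x|)$. Let $\theta\in\Theta_\epsilon$ and $u\in U(x)$. Let $\theta'$ be any environment whose costs, and whose probabilities active under $u$, are within $\zeta$ of those of $\theta$. Then
$$\big|\ell_{\theta'}(x,u)+P^u_{\theta'}h_\theta(x)-\ell_\theta(x,u)-P^u_\theta h_\theta(x)\big|\le C\zeta(1+|x|).\tag{2}$$

For $\beta\in(0,1]$, define $v_{T+1}=0$ and
$$v_t(x)=\min_{u\in U(x)}\{\ell_{\theta_t}(x,u)+\beta P^u_{\theta_t}v_{t+1}(x)\}.$$
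Put $h_t=v_t-v_t(0)$, $f_t=\sqrt{1+h_t}$ and $g_t=v_t(0)-\beta v_{t+1}(0)$. Then
$$g_t+h_t(x)=\min_{u\in U(x)}\{\ell_{\theta_t}(x,u)+\beta P^u_{\theta_t}h_{t+1}(x)\}.\tag{3}$$
For $\beta=1$, the minimizers form a clairvoyant optimal policy and $J_T^*=\sum_tg_t$.

**Lemma 1 (Regularity).** *Under Assumption 1, the following hold for $t\le T$, with constants depending only on $d$ and $\epsilon$.*

*(a) $v_t(x)-c_t\cdot x$ is nondecreasing in $x$.*

*(b) $0\le g_t\le C$ and $0\le h_t(x)\le C(1+|x|)^2$.*

*(c) There are an integer $R_1$ and $\kappa_0>0$ such that, for $|x|>R_1$ and any minimizer $u$ in (3),*
$$\beta P^u_{\theta_t}h_{t+1}(x)\le h_t(x)-\tfrac\epsilon2(1+|x|),\qquad \beta P^u_{\theta_t}f_{t+1}(x)\le f_t(x)-\kappa_0.$$

*(d) One move changes $f_t$ by at most a constant $L$.*

**Lemma 2 (Moments).** *Consider a clairvoyant optimal policy under Assumption 1, or any policy minimizing (1) in a fixed $\theta\in\Theta_\epsilon$. From every initial state, $\sup_t\mathbb E(1+|x_t|)^4$ is finite. From $x_1=0$ it is at most $C$.*

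**Lemma 3 (Perturbation).** *For $\theta,\theta'\in\Theta_\epsilon$, we have $|g(\theta)-g(\theta')|\le C\|\theta-\theta'\|$. If both satisfy the same condition of Assumption 2, then*
$$|h_\theta(x)-h_{\theta'}(x)|\le C\|\theta-\theta'\|(1+|x|)^2.$$

These lemmas and Proposition 1 are proved in Appendix F.

## C. Proof of Theorem 1

As in Li et al. (2019), we compare both $J_T^*$ and $J_T(\mathrm{GR})$ with the sum of the stationary optimal costs.

### C.1. The benchmark

**Lemma 4.** *Under Assumption 1, for every integer $W\ge1$,*
$$J_T^*\ge\sum_tg(\theta_t)-C(1+T/W+WV_T).$$
*Under Assumptions 1 and 2, $J_T^*\ge\sum_tg(\theta_t)-C(1+V_T)$.*

*Proof.* Follow a clairvoyant optimal policy. By Lemma 2, $\mathbb E(1+|x_t|)^2\le C$ for $t\le T$, and hence also for $t=T+1$. For any deterministic $\theta'_t\in\Theta_\epsilon$, equations (1) and (2) and Lemma 3 give
$$\mathbb E\,\ell_{\theta_t}(x_t,u_t)\ge g(\theta_t)+\mathbb E\big[h_{\theta_t'}(x_t)-h_{\theta_t'}(x_{t+1})\big]-C\|\theta_t-\theta'_t\|.$$
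Sum this over $t$.

For the first claim, divide time into blocks of length $W$, as in Cheung et al. (2020), and let $\theta_t'$ be the first environment of the block. The bias terms telescope within each block and lose at most $C$ per block. The last terms lose at most $CWV_T$ in total.

For the second claim, take $\theta'_t=\theta_t$. By Lemma 3, the change of bias between steps $t$ and $t+1$ loses at most $C\|\theta_{t+1}-\theta_t\|$. The terminal term loses at most $C$. ∎

### C.2. Excursions of GR

In this subsection the true environments are arbitrary. The models lie in $\Theta_\epsilon$ and may depend on the history, and $\eta\le\delta$. Let $\mathcal F_t$ be the history up to and including $u_t$. We use the following terms.

- $s(t)$ is the last time $s\le t$ with $|x_s|\le R$. The anchor at time $t$ is $\bar\theta_t=\hat\theta_{s(t)}$.
- An *excursion* is the set of all times sharing a value of $s(t)$. The *age* is $\alpha_t=t-s(t)$, so $|x_t|\le R+\alpha_t$.
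- $\mathrm{err}_t$ is the largest difference between $p_t$ and $\hat p_t$ on the coordinates active under $u_t$. Step $t$ is *bad* if $\mathrm{err}_t>\delta$. This event is $\mathcal F_t$-measurable.
- $B_t$ is the number of bad steps in $[s(t),t)$. Time $t$ is *congested* if $\alpha_t<KB_t$, where $K=4(L+\kappa)/\kappa$.

**Lemma 5.** *For all $t$ and $n$, $\ \mathbb P(\alpha_t=n,\ t\text{ is not congested})\le Ce^{-n/C}$.*

*Proof.* We use an exponential drift argument in the manner of Hajek (1982). Assume $1\le n<t$ and put $s=t-n$.

Let $F_r=f_{\bar\theta_r}$ in mode PLAN and $F_r=\phi$ in mode DRAIN. Within an excursion the anchor is fixed, and the mode can change only from PLAN to DRAIN. Since $\phi\le f_\theta$, we have $F_{r+1}\le F_r$ within an excursion. Also $X_r=F_r(x_{r+1})-F_r(x_r)$ satisfies $|X_r|\le L$.

Suppose $|x_r|>R$ and step $r$ is not bad. The true active probabilities are within $2\delta$ of those of the environment used to choose $u_r$. Proposition 1(c) gives
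$$\mathbb E[X_r\mid\mathcal F_r]\le-2\kappa+2\delta d(d+1)L=-\kappa.$$
With $\lambda=\kappa/L^2$, Hoeffding's lemma gives $\mathbb E[e^{\lambda X_r}\mid\mathcal F_r]\le e^{-\lambda\kappa/2}$. On a bad step, $e^{\lambda X_r}\le e^{\lambda L}$. Hence
$$Z_r=\mathbf 1\{s(r)=s\}\exp\Big(\lambda\big[F_r(x_r)+\tfrac\kappa2(r-s)-(L+\kappa)B_r\big]\Big),\qquad r\ge s+1,$$
is a supermartingale with $Z_{s+1}\le C$. On the event in the lemma, $Z_t\ge e^{\lambda\kappa n/4}$. Markov's inequality completes the proof. ∎

Let $\mathrm{err}^c_t$ be the largest difference between the costs of $\theta_t$ and $\hat\theta_t$. Define
$$G_t=\mathrm{err}_t+\mathrm{err}^c_t+\|\hat\theta_t-\bar\theta_t\|+\mathbf 1\{\text{DRAIN at }t\}\le4,$$
$$S=\sum_{t<T}\ \max_{|x|\le R}\big|h_{\bar\theta_{t+1}}(x)-h_{\bar\theta_t}(x)\big|.$$

**Lemma 6.** $\displaystyle J_T(\mathrm{GR})\le\mathbb E\Big[\sum_tg(\hat\theta_t)+S+C\sum_t(1+\alpha_t)G_t\Big]$.

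*Proof.* At every step,
$$\ell_{\theta_t}(x_t,u_t)+\mathbb E[h_{\bar\theta_t}(x_{t+1})\mid\mathcal F_t]-h_{\bar\theta_t}(x_t)\le g(\hat\theta_t)+C(1+|x_t|)G_t.$$
In mode PLAN this follows from (1), (2) and the Lipschitz bound for $g$. In mode DRAIN the left side is at most $C(1+|x_t|)$, while $G_t\ge1$ and $g\ge0$.

Now sum over $t$. The anchor changes only at states with $|x|\le R$, the initial bias is zero, and the final bias is nonnegative. ∎

### C.3. Completing the proof

Let the models be deterministic, with variation $\hat V$, and let $\eta=\delta$. The anchors form a subsequence of the models, so Lemma 3 gives $S\le C\hat V$.

Put $\xi_r=\|\theta_r-\hat\theta_r\|+\|\hat\theta_r-\hat\theta_{r-1}\|$, with $\hat\theta_0=\hat\theta_1$. Mode DRAIN requires the model to have moved by more than $\delta$ during the excursion. Therefore $G_t\le C\sum_{r=s(t)}^t\xi_r$. By Lemma 5, the uncongested times contribute to $\mathbb E\sum_t(1+\alpha_t)G_t$ at most
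$$C\sum_{t=1}^T\sum_{n=0}^{t-1}(1+n)e^{-n/C}\sum_{r=t-n}^t\xi_r\le C\sum_r\xi_r=C(E_T+\hat V).$$

In an excursion with $B$ bad steps, the congested times have distinct ages below $KB$, so they contribute at most $CB^2$. There are at most $N_T$ bad steps in total. Thus, for arbitrary true environments,
$$J_T(\mathrm{GR})\le\sum_tg(\hat\theta_t)+C(\hat V+E_T+N_T^2).\tag{4}$$

We have $\hat V\le V_T+2E_T$, and Lemma 3 gives $\sum_tg(\hat\theta_t)\le\sum_tg(\theta_t)+CE_T$. Together with Lemma 4, this proves the general bound.

With current feedback, $E_T=N_T=0$. With delayed feedback, $E_T\le1+V_T$ and $N_T\le E_T/\delta$. If each change of $p_t$ is at most $\delta$, then $N_T\le1$. ∎

*Proof of Corollary 1.* Apply (4), with $E_T\le N$ and $N_T\le N$. The value functions of $(\hat\theta_t)$ are nondecreasing by Lemma 1. Raising arrival probabilities cannot decrease the expectation of a nondecreasing function. Backward induction therefore shows that the optimal cost under $(\theta_t)$ is at least the optimal cost under $(\hat\theta_t)$. Apply Lemma 4 to $(\hat\theta_t)$. ∎

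## D. Proof of Theorem 2

We use Lemmas 5 and 6 with the constants for $\Theta_{\epsilon/2}$. For an interval $H$, let $V(H)$ be the variation inside $H$. Let $\bar p^\omega(H)$ be the average of $p_t^\omega$ over the steps of $H$ at which $\omega$ is active.

**Step 1: a good event.** Apply the Azuma–Hoeffding inequality for each coordinate, starting time and number of observations. With probability at least $1-T^{-4}$,
$$|\bar y^\omega(H)-\bar p^\omega(H)|\le b/\sqrt{n^\omega(H)}\quad\text{for all }\omega,H.\tag{5}$$
By Lemma 5, with probability at least $1-T^{-2}$, every uncongested time has age at most $Cb^2$. The random quantity in Lemma 6 is always at most $CT^2$. At an additive cost $C$, we may therefore assume that both events hold.

**Step 2: counting phases.** If an epoch $H$ ends early, then $\theta_{t_0}$ violates a confidence constraint. By (5), $V(H)\ge|H|^{-1/2}$, that is, $V(H)^{2/3}|H|^{1/3}\ge1$. By Hölder's inequality, any interval $H$ therefore contains at most $V(H)^{2/3}|H|^{1/3}$ epochs that end early.

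Suppose a phase starting at $s$ ends through the test on $(\omega,H)$, and the next phase belongs to the same epoch. The two models differ at $\omega$ by more than $2b/\sqrt{n^\omega(H)}$. If $n_0=n^\omega([t_0,s))$ is positive, they also differ by at most $4b/\sqrt{n_0}$. Hence $n^\omega(H)>n_0/4$.

So each such phase either starts the count of a coordinate or multiplies it by at least $5/4$. An epoch therefore has at most $Cb^2$ phases. The number of phases meeting an interval $H$ satisfies
$$M(H)\le Cb^2\big(1+|H|/W+V(H)^{2/3}|H|^{1/3}\big).\tag{6}$$
In particular, the total number of phases is $M\le Cb^2(1+V^{2/3}T^{1/3})$.

**Step 3: optimism.** Consider a phase in an epoch of variation $\nu$. The confidence constraints, together with $p^\omega\in[0,1]$, define a nonempty box. By (5), $p_{t_0}^\omega$ is within $\nu$ of each interval that constrains $\omega$. It is therefore within $\nu$ of their intersection.

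Project $p_{t_0}$ onto the box. For each action, the probabilities now sum to at most $1+d(d+1)\nu$. The lower endpoints sum to at most $1$, because the box contains a model. By lowering coordinates, we obtain valid probabilities in the box within $C\nu$ of $p_{t_0}$.

If $\nu$ is below a small constant, the resulting environment belongs to $\Theta_{\epsilon/2}$. Optimism and Lemma 3 then give $g(\hat\theta_t)\le g(\theta_t)+C\nu$ throughout the phase. For larger $\nu$ this inequality holds because $g$ is bounded. The model's costs are also within $\nu$ of the true costs. Thus
$$\sum_t\big(g(\hat\theta_t)-g(\theta_t)\big)\le CWV,\qquad\sum_t\mathrm{err}^c_t\le WV.\tag{7}$$

**Step 4: model errors.** Let $H$ lie inside a phase and omit its last step. The test has not fired on $H$. By (5), for $t\in H$,
$$|p_t^\omega-\hat p_t^\omega|\le5b/\sqrt{n^\omega(H)}+V(H).\tag{8}$$
Take $H$ to be a whole phase without its last step, and sum over active steps, coordinates and phases. Cauchy–Schwarz and $M\le T$ give
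$$\sum_t\mathrm{err}_t\le C(b\sqrt{MT}+WV).\tag{9}$$

Next we count the bad steps $B(H)$ in an arbitrary interval $H$. For each phase and coordinate, split the active steps in $H$, except the phase's last step, into consecutive groups of $\lceil(10b/\delta)^2\rceil$ and one remainder. By (8), a full group containing an error above $\delta$ in that coordinate spans variation above $\delta/2$. Hence, for a constant $C_1$,
$$B(H)\le Cb^2\big(M(H)+V(H)\big)\le C_1b^4\big(1+|H|/W+V(H)^{2/3}|H|^{1/3}+V(H)\big).\tag{10}$$

**Step 5: congested times.** The total cost never exceeds $T^2$. If $V>T$ or $W<2KC_1b^4$, then $T\le Cb^6(1+V)$, and the theorem is immediate. Assume otherwise.

For a congested time $t$, take $H=[s(t),t)$, so that $|H|<KB(H)$. Insert (10) and absorb the term in $|H|/W$ on the left. This gives
$$\alpha_t=|H|\le Cb^6(1+V(H)).$$
An excursion of variation $\nu$ therefore contributes at most $Cb^{12}(1+\nu^2)$ to $\sum_t(1+\alpha_t)G_t$ through its congested times. It contributes nothing unless it contains a bad step. By (10), the total contribution is at most
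$$Cb^{12}\big(B([1,T])+V^2\big)=\tilde O(M+V+V^2).$$

**Step 6: summation.** The anchor changes at most $M$ times, so $S\le CM$. With tolerance $0$, the model differs from the anchor only in mode DRAIN. Every uncongested DRAIN step occurs within $Cb^2$ steps after the start of a phase.

Lemma 6, (7), (9) and Step 5 now give
$$J_T(\mathrm{GR})\le\sum_tg(\theta_t)+\tilde O\big(\sqrt T+V^{1/3}T^{2/3}+WV+V^2\big).$$
Since $V\le T$, we have $WV\le2V^{1/3}T^{2/3}$ and $T/W\le1+V^{1/3}T^{2/3}$. The first claim of Lemma 4 finishes the proof. ∎

## E. Proofs of Theorems 3 and 4

### E.1. Proof of Theorem 3

We give three random constructions. In each, $k=0$ and unlisted probabilities are zero. A lower bound on the average regret holds for at least one realization.

**Construction 1: $\Omega(V)$ under any feedback.** Let $p_{10}=p_{20}=1/4$. Under action $a$, queue $a$ has arrival probability $3/32$ and the other queue has $1/32$. Let
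$$c_t=(\tfrac12+\sigma_t\Delta,\ \tfrac12-\sigma_t\Delta),\qquad\Delta=V/(4T),$$
with independent uniform signs $\sigma_t$. Assumptions 1 and 2(a) hold, and $V_T\le V$.

Let $J_0$ be the optimal cost when $\Delta=0$. For an online algorithm, $x_t$ is independent of $\sigma_t$. Its average cost is therefore $\frac12\sum_t\mathbb E|x_t|\ge J_0$.

By Lemma 1(a), some optimal Markov policy for $\Delta=0$ opens every nonempty queue. At state $0$ both actions are optimal, by symmetry. Let a clairvoyant follow this policy, but at $x_t=0$ choose the action that favors the queue that is cheaper at time $t+1$. Its average cost is
$$J_0-\frac{\Delta}{16}\sum_{t<T}\mathbb P(x_t=0).$$
The process $|x_t|$ is dominated by a stationary birth–death chain with upward probability $1/8$ and downward probability $1/4$. Thus $\mathbb P(x_t=0)\ge1/2$, and the average regret is at least $(T-1)\Delta/32=\Omega(V)$.

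In the next two constructions, $c=(1,1)$ and $p_{20}=1/8$. Queue 2 has no arrivals and stays empty. Assumptions 1 and 2(b) hold.

**Construction 2: $\Omega(V^2)$ under delayed or bandit feedback.** Let $V\ge100$ and $n=\lfloor V\rfloor$. Set $p_{01}=3/8$ and $p_{10}(a)=\frac12\mathbf 1\{a=\sigma_t\}$. Here $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{1,2\}$, and $\sigma_t=\sigma_n$ afterwards. Then $V_T\le V$.

For $t\le n$, an online algorithm completes a service with probability at most $1/4$. Hence $\mathbb E|x_t|\ge(t-1)/8$.

A clairvoyant that always serves with action $\sigma_t$ has a birth–death chain of load $3/4$, so its mean backlog is at most $3$. Under the natural coupling, its backlog never exceeds that of any other policy. The average regret is at least $n(n-1)/16-3n=\Omega(V^2)$.

**Construction 3: $\Omega(\sqrt T+V^{1/3}T^{2/3})$ under bandit feedback.** We adapt the blocks of Besbes et al. (2014). Take $W$ as in Section 3.3 and $\Delta=1/(32\sqrt W)$. Set $p_{01}=1/4$ and $p_{10}(a)=\frac12+\Delta\mathbf 1\{a=\sigma_t\}$. The label $\sigma_t$ is redrawn uniformly every $W$ steps. The variation is zero if $W=T$, and otherwise at most $\Delta T/W\le V$.

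The regret equals the expected sum of the gaps in the clairvoyant Bellman equation. By Lemma 1(a), using $a_t\ne\sigma_t$ at a nonempty queue has gap at least $\Delta$ when $t<T$.

Fix a block and all earlier labels. Let $\mathbb P_1,\mathbb P_2$ be the laws of the history through this block under its two labels. Each step of the block adds at most $8\Delta^2$ to their Kullback–Leibler divergence. By Pinsker's inequality, their total variation distance is at most $1/16$.

An arrival at step $t-1$ makes $x_t\ne0$. So, for $t\ge2$ in the block,
$$\mathbb P_1(x_t\ne0,\,a_t=2)+\mathbb P_2(x_t\ne0,\,a_t=1)\ge\tfrac14-\tfrac1{16}.$$
The average regret is at least $3(T-2)\Delta/32$. Since $W\le\min\{T,2(T/V)^{2/3}\}$, this has the stated order.

For each kind of feedback, take the largest applicable bound. When $V<100$, the term $V^2$ is absorbed by the other terms. ∎

### E.2. Proof of Theorem 4

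Use periods $j=0,1,\dots$ of lengths $n_j=2^jn_0$, and exchange the roles of the queues after each period. For $n_0\ge2$ and large $T$, we have $V_T\le\log_2T$.

Generate each step from an independent uniform variable on $[0,1]$. A value below $1/4$ is an arrival to the fast queue. A value above $31/32$ is a completion if the slow queue is being served.

Let $\mathcal E_0$ be the event that every step of period $0$ is an arrival to the fast queue. For $j\ge1$, let $\mathcal E_j$ be the event that period $j$ has at least $n_j/8$ values below $1/4$ and at most $3n_j/64$ values above $31/32$. Hoeffding's inequality gives $\sum_{j\ge1}\mathbb P(\mathcal E_j^c)\le1/2$ for a large absolute constant $n_0$. All these events therefore hold with probability at least $4^{-n_0}/2$.

On their intersection, we claim that the slow queue starts each period $j\ge1$ with at least $n_j/16$ jobs. This holds for $j=1$. If it holds for $j$, the slow queue keeps at least $n_j/64$ jobs throughout the period. The fast queue is then never served, and it ends with at least $n_j/8=n_{j+1}/16$ jobs. This proves the claim.

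The last complete period has length above $T/4$, so on this event it costs at least $T^2/1024$. Lemma 1(b) gives $J_T^*\le CT$, and the regret is $\Omega(T^2)$. The bound for GR is Theorem 1. ∎

## F. Proofs of Proposition 1 and the results in Appendix B

We first record two properties of $\theta\in\Theta_\epsilon$.

**Backpressure.** By the capacity condition, some control has $x\cdot m_\theta(u)\le-\epsilon|x|$. Closing an empty queue removes only nonnegative terms from this product, so the control may be taken admissible. Therefore
$$P_\theta^{\mathrm{BP}_\theta(x)}\|\cdot\|_2^2(x)\le\|x\|_2^2-2\epsilon|x|+2.\tag{11}$$

**Cuts.** For a nonempty set $Q$ of queues, some control has net outflow at least $\epsilon|Q|$ from $Q$. At most $d|Q|$ moves leave $Q$. Hence
$$p_{ij}(a)\ge\epsilon/d\quad\text{for some }a\in A,\ i\in Q,\ j\in\{0,\dots,d\}\setminus Q.\tag{12}$$

### F.1. Proof of Lemma 1

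**(a)** It suffices to show that $x\mapsto\min_{u\in U(x)}\{k(a)+\beta P^uv(x)\}$ is nondecreasing whenever $v$ is. Take a control at $x+e_i$. If it is admissible at $x$, use it there and couple the moves. Otherwise use it with queue $i$ closed. A move out of $i$ then takes $x+e_i$ to $x+e_j\ge x$, while the smaller state stays at $x$. All other outcomes also preserve the order.

**(b)** Extend the sequence by $\theta_t=\theta_T$ for $t>T$. We construct a policy that knows the sequence and reaches $0$ at a time $\tau$ with
$$\mathbb E\Big[\sum_{r=t}^{\tau-1}(1+|x_r|)\ \Big|\ x_t=x\Big]\le C(1+|x|)^2.\tag{13}$$

In any environment in $\Theta_\epsilon$, the state can be held fixed with probability at least $\epsilon/d$. To do so, use an action from (12) and close all queues.

Tag one job. Consider the locations it can occupy after $n$ steps, where each step either holds the state or moves this job, with probability at least $\epsilon/d$. By (12), this set gains an element at every step until it contains $0$. So the job can be removed within $d$ steps, with no other change, with probability at least $(\epsilon/d)^d$.

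Let $R_0=\lceil1+2/\epsilon\rceil$, and use backpressure while $|x|>R_0$. By (11), the function $\|x\|_2^2/\epsilon$ has drift at most $-(1+|x|)$ there. It thus bounds the expected sum of $1+|x_r|$ until $|x_r|\le R_0$.

Then attempt to remove the jobs one at a time, stopping at the first unplanned outcome. An attempt lasts at most $dR_0$ steps, succeeds with probability at least $(\epsilon/d)^{dR_0}$, and leaves at most $R_0+1$ jobs. Repeating this procedure gives (13).

By (a), $h_t\ge0$. Equation (3) at $x=0$ then gives $g_t\ge0$, so $\beta^{r-t}v_r(0)\le v_t(0)$ for $r\ge t$, where $v_r=0$ for $r>T$. Follow the policy above until $\tau$ and act optimally afterwards. This gives $v_t(x)\le C(1+|x|)^2+v_t(0)$. Using (3) at $x=0$ again gives $g_t\le C$.

**(c)** Let $C_0$ be the constant in (b). Choose $R_1$ such that $\epsilon|x|-C_0\ge\frac\epsilon2(1+|x|)$ for $|x|>R_1$. The first inequality follows from (3). By Jensen's inequality,
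$$\beta P^u_{\theta_t}f_{t+1}(x)\le\sqrt{1+\beta P^u_{\theta_t}h_{t+1}(x)}\le f_t(x)-\frac{\epsilon(1+|x|)}{4f_t(x)}\le f_t(x)-\kappa_0,$$
where $\kappa_0=\epsilon/(4\sqrt{1+C_0})$.

**(d)** Fix $i$ and write $\Delta_t(x)=h_t(x+e_i)-h_t(x)\ge0$. Put $L=\max\{1,\,1/\kappa_0,\,C_0(2+R_1)^2\}$. We prove $\Delta_t\le Lf_t$ by backward induction, starting from $\Delta_{T+1}=0$.

For $|x|\le R_1$, the claim follows from (b). For $|x|>R_1$, a minimizer $u$ at $x$ is also admissible at $x+e_i$. Hence, by (c),
$$\Delta_t(x)\le1+\beta P^u_{\theta_t}\Delta_{t+1}(x)\le1+L\big(f_t(x)-\kappa_0\big)\le Lf_t(x).$$
It follows that $0\le f_t(x+e_i)-f_t(x)\le L/2$. A move consists of at most one removal and one addition, which proves (d). ∎

### F.2. Proof of Proposition 1

Take a constant sequence $\theta$ and $\beta<1$. As $T\to\infty$, $v_1$ increases to a finite limit, because costs grow at most linearly along any path. The limit solves the discounted Bellman equation and obeys the bounds of Lemma 1.

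By part (b) of that lemma, we can take a sequence $\beta\uparrow1$ along which the corresponding $g$ and $h$ converge pointwise. All sums and minima in (3) are finite, so the limit solves (1). It inherits parts (b) and (d). The proof of part (c) applies to any minimizer in (1).

By (1) and the Lipschitz bound,
$$\epsilon|x|-C\le h_\theta(x)-P_\theta^{\pi_\theta(x)}h_\theta(x)\le2Lf_\theta(x).$$
Since $f_\theta\ge1$, this gives $f_\theta(x)\ge\gamma(1+|x|)$ for a constant $\gamma\in(0,1/2]$.

By (11) and Jensen's inequality, $\phi$ has drift at most $-\gamma\epsilon/2$ under backpressure when $|x|\ge2/\epsilon$. Take $R=\max\{R_1,2/\epsilon\}$ and $2\kappa=\min\{\kappa_0,\gamma\epsilon/2\}$. ∎

### F.3. Proof of Lemma 2

Let $Y_t=f_t(x_t)$, with $f_t=f_\theta$ in the stationary case. Given the past, $Y_{t+1}$ lies in an interval of length $2L$. If $|x_t|>R_1$, its conditional mean is at most $Y_t-\kappa_0$. Otherwise $Y_{t+1}\le C$.

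With $\lambda=\kappa_0/L^2$, Hoeffding's lemma gives
$$\mathbb Ee^{\lambda Y_{t+1}}\le e^{-\lambda\kappa_0/2}\,\mathbb Ee^{\lambda Y_t}+C.$$
Thus $\sup_t\mathbb Ee^{\lambda Y_t}\le e^{\lambda Y_1}+C$. The Bellman equation gives $h_t(x)\ge\epsilon|x|-C$ at every decision time. Hence $1+|x_t|\le CY_t^2$, and the moment bounds follow. ∎

### F.4. Proof of Lemma 3

Put $\zeta=\|\theta-\theta'\|$.

**The average cost.** Run $\pi_{\theta'}$ in environment $\theta'$ for $n$ steps from $0$. By (1), the expected cost is at most $ng(\theta')$. By (1) for $\theta$, (2) and Lemma 2, it is at least $ng(\theta)-C-Cn\zeta$. Let $n\to\infty$, and then exchange the two environments.

**A common accessible state.** We claim that there is a state $z$, the same for both environments, with the following property. In each environment, some policy minimizing (1) reaches $z$ from any $|x|\le R_1$ within $dR_1$ steps, with probability at least $1/C$.

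Under Assumption 2(a), take $z=(R_1,\dots,R_1)$. Under any policy, a prescribed sequence of arrivals reaches $z$ with probability at least $\epsilon^{dR_1}$.

Under Assumption 2(b), take $z=0$. We first show that serving a job never hurts. For $x_i\ge1$, define
$$\Gamma_iv(x)=\sum_j\rho_{ij}\,v(x-e_i+e_j).$$
Suppose $\Gamma_iv\le v$. Let $u=(a,I)$ be a minimizer at $x$ in the Bellman update of $v$, and let $u'=(a,I\setminus\{i\})$. The control $u'$ is admissible at every $x-e_i+e_j$, and it leaves the state unchanged with probability at least $\mu_i(a)$. Therefore
$$\sum_j\rho_{ij}P^{u'}v(x-e_i+e_j)=P^{u'}\Gamma_iv(x)\le P^{u'}v(x)-\mu_i(a)\big(v(x)-\Gamma_iv(x)\big)\le P^uv(x).$$
Holding costs do not increase along routes, so the updated value function also satisfies $\Gamma_iv\le v$. Induction from $v=0$ and the limits in F.2 give $\Gamma_ih_\theta\le h_\theta$.

Under Assumption 2(b), minimizing (1) means maximizing
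$$\sum_{i\in I}\mu_i(a)\big(h_\theta(x)-\Gamma_ih_\theta(x)\big),$$
which is a sum of nonnegative terms. At $x\ne0$, some maximizer has $\mu_i(a)\ge\epsilon$ for an open queue $i$. This is clear if the maximum is positive. If the maximum is zero, every control is a maximizer, and (12) applied to a single nonempty queue supplies a suitable one. Use such maximizers as the policy.

By (12), every queue has a path to $0$ of length at most $d$ along edges with $\rho_{ij}\ge\epsilon/d$. At each $x\ne0$, the sum of the jobs' distances to $0$ in this graph falls by one with probability at least $\epsilon^2/d$. This proves the claim.

**The bias.** Run the policy from the claim in environment $\theta'$, starting at $x$. Write $P'$ for its kernel and $\tau$ for the hitting time of $z$. By the claim, the expected number of visits to $\{|x|\le R_1\}$ before $\tau$ is at most $C$. The drift bound for $h_{\theta'}$ in Lemma 1(c) then gives
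$$\mathbb E\sum_{t<\tau}(1+|x_t|)\le C(1+|x|)^2.$$

Let $w=h_\theta-h_{\theta'}$. Equations (1) and (2) and the bound on the average costs give
$$P'w(x)-w(x)\ge-C\zeta(1+|x|).$$
Stopping at $\tau\wedge n$ yields
$$w(x)\le\mathbb E\,w(x_{\tau\wedge n})+C\zeta(1+|x|)^2.$$
Since $|w(x)|\le C(1+|x|)^2$, Lemma 2 and Cauchy–Schwarz show that $\mathbb E[\,|w(x_n)|;\tau>n]\to0$. Hence $w(x)-w(z)\le C\zeta(1+|x|)^2$.

Exchanging $\theta$ and $\theta'$ gives the same bound for $w(z)-w(x)$. Finally, $w(0)=0$ implies $|w(z)|\le C\zeta$, which completes the proof. ∎
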